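\documentclass[12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\alg}{\texttt{alg}}
\newcommand{\TTL}{\textsf{TTL}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}

\title{Avoiding a Random Catastrophe via the Harmonic Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    Let \alg{} be a Las Vegas algorithm whose running time $X$ is at
    least one, and is finite with positive probability. Let $\Opt$ be
    the best expected time in which a black-box simulation can get one
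    run of \alg{} to finish. Ashur and Har-Peled, following Luby,
    Sinclair and Zuckerman, gave several simulations that know nothing
    about $X$ and take $O(\Opt\log\Opt)$ expected time. For their
    randomized simulations, the expectation is conditioned on an event
    of high probability.

    We give one short proof of these bounds, for the $\zeta(2)$, random
    counter, wide and counter searches. It uses only the harmonic mean
    $h=1/\Ex{1/X}$. The union bound shows that every simulation needs
    expected time at least $h/2$, and the inequality $1-p\leq e^{-p}$
    shows that these searches need $O(h)$ rounds in expectation. The
    optimal simulation is never identified. The resulting bound,
    $O(h\log 2h)$, is sometimes smaller than $\Opt\log\Opt$ by a
    logarithmic factor.
\end{abstract}

\section{Introduction}

Suppose that a randomized algorithm \alg{} is correct whenever it stops,
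but its running time $X$ is random, and possibly infinite. We want a
single completed run, and are free to abandon the runs that drag on.

\begin{example}
    If \alg{} stops after $x$ seconds with probability $p$, and hangs
    otherwise, then restarting it every $x$ seconds yields a completed
    run in expected time $x/p$. This number is the \emph{harmonic mean}
    of the running time,
    \[
        h=\frac{1}{\Ex{1/X}},\qquad\text{where } 1/\infty=0 .
    \]
\end{example}

For a general distribution, $h$ still determines the best achievable
time up to a logarithmic factor. This is enough to analyze the
strategies below.

\paragraph{The model.}
A \emph{simulation} hands out slices of time, one after another, to
independent copies of \alg{}, until some copy stops. It may toss coins,
and all it observes about a copy is whether it has stopped. Its running
time $T$ is the total time used by the copies, with $T=\infty$ if none
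stops. In the \emph{pause and resume} model a copy may get many slices.
In the \emph{stop and restart} model it gets only one, called its
\TTL{} (time to live). Let $\Opt$ be the infimum of $\Ex{T}$ over all
simulations, including those that pause and resume, and those tailored
to the distribution of $X$. Any smaller class of competitors only makes
$\Opt$ larger.

\paragraph{The strategies.}
Each strategy works in rounds $n=1,2,\ldots$. The last one is due to
Luby, Sinclair and Zuckerman \cite{LSZ93}, and the others to Ashur and
Har-Peled \cite{AH25}.
\begin{enumerate}[label=(\Roman*)]
    \item \textsf{$\zeta(2)$ search.} Round $n$ runs a fresh copy with
    an independent random \TTL{} $R_n$, where
    $\Prob{R_n=t}=6/(\pi^2t^2)$ for $t=1,2,\ldots$.

    \item \textsf{Random counter search.} The same, except that $R_n$
    is uniform in $\{2^{k-1},\ldots,2^k-1\}$, where $k\geq1$ is chosen
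    with probability $2^{-k}$.

    \item \textsf{Wide search.} Round $n$ gives one more second to the
    $i$th copy, for every $i$ that divides $n$.

    \item \textsf{Wide search with restarts.} Each index $i\geq 1$ goes
    through the \TTL{}s $1,2,4,\ldots$. In round $n$, it runs a fresh
    copy with its next \TTL{} if $\lfloor n/i\rfloor$ exceeds its last
    one (initially zero).

    \item \textsf{Counter search.} Round $n$ runs a fresh copy with
    \TTL{} $2^j$, for every $j\geq0$ such that $2^j$ divides $n$.
\end{enumerate}

\paragraph{Relevant literature.}
Luby \textit{et al.}\ \cite{LSZ93} proved the $O(\Opt\log\Opt)$ bound
for (V), and showed that the logarithm is unavoidable in the worst case.
The bounds for (I)--(IV) are Lemmas 3.1, 3.3, 3.4 and Theorem A.1 of
\cite{AH25}. Both papers argue in three steps:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
    \item repeating a fixed \TTL{} is an optimal simulation;
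    \item its cost is within a constant factor of
    $\min_t t/\Prob{X\leq t}$;
    \item the strategy at hand makes enough runs that are as long as
    the minimizing $t$.
\end{enumerate}
Orseau \textit{et al.}\ \cite{OLLW18} tightened (iii), using a variant
of (V). Starkov and Belan \cite{SB22} simplified (i). They also proved
the lower bound $h/4$ for restart strategies, by combining (i) and (ii)
with Markov's inequality for $1/X$. We use that inequality in the same
way. Scaman \cite{Sca23} also observed that the harmonic mean gives a
lower bound, and designed other strategies with finer guarantees.

\paragraph{Our contribution.}
We drop steps (i) and (ii), and compare every simulation directly with
$h$ by a union bound (Lemma~\ref{lem:lower}). Step (iii) becomes one
calculation, shared by all five strategies, in which no threshold is
chosen (Lemma~\ref{lem:upper}). We are not aware of an earlier analysis
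of these strategies in terms of $h$. The proof relies on none of the
results above.

\begin{theorem}
    \label{thm:main}
    Assume that $X\geq1$ and $\Prob{X<\infty}>0$. Then $h\leq2\,\Opt$,
    and the following hold with absolute constants.
    \begin{enumerate}[label=\textup{(\Alph*)}]
        \item For \textup{(I)} and \textup{(II)}, and every
        $\delta\in(0,1/2]$, there is an event $\Good$, determined by
        $\delta$ and the \TTL{}s alone, such that
        \[
            \Prob{\Good}\geq1-\delta
            \qquad\text{and}\qquad
            \Ex{T\mid\Good}=O\bigl(h\log(h/\delta)\bigr).
        \]
        In particular, for $k\geq1$ and $\delta=(2\,\Opt)^{-k}$, the
        bound is $O\bigl(k\,\Opt\log(2\,\Opt)\bigr)$.

        \item For \textup{(III)}, \textup{(IV)} and \textup{(V)}, we
        have $\Ex{T}=O(h\log 2h)=O\bigl(\Opt\log(2\,\Opt)\bigr)$.
    \end{enumerate}
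\end{theorem}

Part (A) is the precise form of the ``with high probability''
guarantees of \cite{AH25}, whose proofs also bound a conditional
expectation. Appendix~\ref{app:random} shows that the conditioning is
necessary, and that a small change to the strategies removes it.

\section{Basic bounds}

\paragraph{Settings.}
Let $X_1,X_2,\ldots$ be the running times of the copies. They are
independent of each other and of the coins of the simulation. Until it
ends, a simulation only ever observes ``not stopped yet''. Its coins
therefore determine its \emph{schedule}: the sequence of slices it would
hand out if no copy ever stopped. The simulation follows this schedule
up to the first success. By our assumptions, $1\leq h<\infty$.

\subsection{Every simulation needs $h/2$ time}

\begin{lemma}
    \label{lem:lower}
    Every simulation has $\Ex{T}\geq h/2$. Hence $h\leq2\,\Opt$.
\end{lemma}
\begin{proof}
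    For every $t\geq0$ we have $\Prob{X\leq t}\leq\Ex{t/X}=t/h$. Fix the
    coins, and let $t_i$ be the share of copy $i$ in the first $s$
    seconds of the schedule. By the union bound,
    \[
        \Prob{T\leq s}
        \leq\sum_i\Prob{X_i\leq t_i}
        \leq\sum_i\frac{t_i}{h}
        \leq\frac{s}{h}.
    \]
    Thus $\Ex{T}\geq\int_0^h(1-s/h)\,ds=h/2$, for every outcome of the
    coins.
\end{proof}

\subsection{Harmonic schedules need $O(h)$ rounds}

Our strategies hand out whole seconds. Replacing $X$ by
$\lceil X\rceil\leq2X$ cannot decrease $T$, and at most doubles $h$. So,
for the upper bounds, we assume that $X$ is an integer or $\infty$.

\begin{defn}
    For a schedule divided into rounds, let $t_i(n)$ be the total time
    assigned to copy $i$ in the first $n$ rounds. Adapting a term of
    \cite{AH25}, we call
    \[
        F_n(x)=\sum_i\Prob{t_i(n)\geq x}
    \]
    the \emph{front}. It is the expected number of copies that get at
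    least $x$ seconds. The schedule is \emph{harmonic} if, for all
    integers $n,x\geq1$, the variables $t_1(n),t_2(n),\ldots$ are
    independent (for example, constant), and $F_n(x)\geq n/(2x)-1$.
\end{defn}

From now on, $N$ is the round in which the simulation succeeds.

\begin{lemma}
    \label{lem:upper}
    For a harmonic schedule, $\Ex{N}=O(h)$, and
    $\Ex{N\ln(\lambda N)}=O\bigl(h\ln(\lambda h)\bigr)$ for every
    $\lambda\geq2$. The constants are absolute.
\end{lemma}
\begin{proof}
    The events $X_i\leq t_i(n)$, for $i\geq1$, are independent, and
    their probabilities add up to $\Ex{F_n(X)}$. As $1-p\leq e^{-p}$,
    \[
        \Prob{N>n}
        \leq\exp\bigl(-\Ex{F_n(X)}\bigr)
        \leq\exp\Bigl(1-\Ex{\frac{n}{2X}}\Bigr)
        =e^{1-n/(2h)} .
    \]
    Summing over $n\geq0$, with weights $1$ and $2n+1$ respectively,
    gives $\Ex{N}=O(h)$ and $\Ex{N^2}=O(h^2)$. Finally,
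    $\ln(N/h)\leq N/h$, so $N\ln(\lambda N)\leq N\ln(\lambda h)+N^2/h$.
\end{proof}

\section{The strategies}

It remains to check the front of each strategy, and to add up the time
it hands out.

\subsection{The random search}

Let $R$ be a \TTL{} drawn as in (I) or (II). All we need about it is
that
\begin{equation}
    \label{eq:tail}
    \frac{1}{2x}\leq\Prob{R\geq x}\leq\frac{2}{x}
    \qquad\text{for every integer } x\geq1 .
\end{equation}
For (I), this follows from $1/x\leq\sum_{t\geq x}t^{-2}\leq2/x$ and
$1/2\leq6/\pi^2\leq1$. For (II), we have $\Prob{R\geq2^j}=2^{-j}$, and
one rounds $x$ up or down to a power of two.

As in \cite{AH25}, we rule out huge \TTL{}s, but here the cutoff grows
with the round. The cost is then summed as in the proof of Wald's
identity.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(A)]
    The schedule is harmonic, since $F_n(x)=n\Prob{R\geq x}\geq n/(2x)$.
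    Let $L_n=4n^2/\delta$, and let $\Good$ be the event that
    $R_n\leq L_n$ for all $n$. By \eqref{eq:tail},
    $\Prob{R>s}\leq2/s$ for every real $s>0$. Hence $\Good$ fails with
    probability at most $\sum_n\delta/(2n^2)\leq\delta$, and
    \[
        \Ex{\min(R_n,L_n)}
        =\int_0^{L_n}\Prob{R>s}\,ds
        \leq1+2\ln L_n .
    \]
    The event $N\geq n$ depends only on earlier rounds, so it is
    independent of $R_n$. Therefore
    \begin{equation}
        \label{eq:cost}
        \Ex{\sum_{n=1}^{N}\min(R_n,L_n)}
        \leq\sum_{n\geq1}\Prob{N\geq n}(1+2\ln L_n)
        \leq\Ex{N(1+2\ln L_N)} .
    \end{equation}
    Since $1+2\ln L_N\leq4\ln(3N/\delta)$, the right side is
    $O(h\log(h/\delta))$ by Lemma~\ref{lem:upper}. On $\Good$, the sum
    on the left is at least $T$. Dividing by $\Prob{\Good}\geq1/2$
    finishes the proof.
\end{proof}

\subsection{The wide search and the counter search}

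\begin{proof}[Proof of Theorem~\ref{thm:main}\,(B)]
    Consider the first $n$ rounds of each schedule.
    \begin{itemize}
        \item In (III), copy $i$ gets $\lfloor n/i\rfloor$ seconds. So
        $F_n(x)=\lfloor n/x\rfloor$, and the total time is at most
        $\sum_{i\leq n}n/i\leq n\ln(en)$.

        \item In (IV), the last \TTL{} of an index $i\leq n$ is
        $\lfloor n/i\rfloor$ rounded up to a power of two, so its
        \TTL{}s add up to at most $4n/i$. Larger indices have not
        started. So $F_n(x)\geq\lfloor n/x\rfloor$, and the total time
        is at most $4n\ln(en)$.

        \item In (V), the \TTL{} $2^j$ appears $\lfloor n/2^j\rfloor$
        times. Some power of two lies in $[x,2x)$. So
        $F_n(x)\geq\lfloor n/(2x)\rfloor$, and the total time is at most
        $n(1+\log_2n)$.
    \end{itemize}
    In each case the schedule is harmonic and $T\leq4N\ln(eN)$. Apply
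    Lemma~\ref{lem:upper} with $\lambda=e$, and then
    Lemma~\ref{lem:lower}.
\end{proof}

\section{Conclusions}

Both halves of the proof estimate one quantity, the expected number of
copies that are given enough time to finish. Spending $s$ seconds makes
it at most $s/h$, while $n$ rounds of a harmonic schedule make it at
least $n/(2h)-1$. We did not treat the caching variant, which
\cite{AH25} describes informally, or the other speed sequences in the
appendix of that paper.

\paragraph{The gain from using $h$.}
If $X$ is uniform in $\{1,\ldots,m\}$, with $m\geq2$, then
$h=\Theta(m/\log m)$. Also $\Prob{X\leq t}\leq t/m$, so the proof of
Lemma~\ref{lem:lower} gives $\Opt\geq m/2$. For this distribution,
Theorem~\ref{thm:main}\,(B) yields $\Ex{T}=O(\Opt)$, with no logarithm.

\appendix

\section{The conditioning in the random search}
\label{app:random}

Nothing in this appendix is used in the proof of
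Theorem~\ref{thm:main}.

\subsection{Why it is needed}

Two stronger readings of the guarantee for (I) and (II) suggest
themselves. Both are false.

\paragraph{The unconditional expectation.}
By \eqref{eq:tail}, $\Ex{R}=\infty$. So if $\Prob{X=\infty}>0$, the
first round alone has infinite expected cost. Conditioning on the first
$L$ \TTL{}s being small, as is done in \cite{AH25}, does not cure this:
with positive probability the first $L+1$ copies all hang, and then
$T\geq R_{L+1}$. This is why our event $\Good$ constrains every round.

\paragraph{The expectation for a fixed sequence of \TTL{}s.}
Let $m\geq2$ be an integer. Let $X=1$ with probability $1/m$, and
$X=\infty$ otherwise, so that $m/2\leq\Opt\leq m$. For an integer
$B\geq m$, one of $R_1,\ldots,R_m$ is at least $B$ with probability at
least $1-e^{-m/(2B)}\geq m/(4B)$. Given any such sequence, the expected
running time is at least $(1-1/m)^mB\geq B/4$. Take
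$B=\lceil5Cm\ln m\rceil$, for any constant $C\geq1$. The sequences whose
expected time exceeds $Cm\ln m$ then have probability
$\Omega(1/\log m)$, which is not polynomially small in $\Opt$.

\subsection{Removing it by a cap}

\begin{lemma}
    Under the assumptions of Theorem~\ref{thm:main}, modify
    \textup{(I)} or \textup{(II)} so that round $n$ uses the \TTL{}
    $\min(R_n,n)$. Then
    $\Ex{T}=O(h\log2h)=O\bigl(\Opt\log(2\,\Opt)\bigr)$.
\end{lemma}
\begin{proof}
    The schedule is harmonic, since
    $F_n(x)=\max(n-x+1,0)\,\Prob{R\geq x}\geq n/(2x)-1$. The derivation
    of \eqref{eq:cost}, with $L_n=n$, gives
    $\Ex{T}\leq\Ex{N(1+2\ln N)}$. Apply Lemmas~\ref{lem:upper}
    and~\ref{lem:lower}.
\end{proof}

\end{document}
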